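# BEYOND THE PRODUCT RATE: MINIMAX HIGH-DIMENSIONAL CONDITIONAL INDEPENDENCE TESTING VIA FILTERED RESIDUAL DISTANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual-based conditional independence tests pay for regression error through the product of two prediction errors. This price is unavoidable for a scalar conditional covariance. We show that it is avoidable in high dimensions, and we determine what replaces it. Consider $n$ observations of two $d$-dimensional vectors with diffuse residual distance features, and arbitrary fitted conditional feature means with root-mean-square error $\varepsilon$. Up to constants and truncation at one, the minimax separation radius for residual distance covariance is

$$\frac1n+\min\left\{\varepsilon^4,\ \frac{\varepsilon^2}{\sqrt d}+\frac{\varepsilon^2}{\sqrt n\,\log^2(e+\varepsilon^2\sqrt n)}\right\}.$$

This holds in every dimension, provided the squared errors are bounded by $n^{1/2-\omega}$ for a fixed $\omega>0$. In particular, shrinking signals remain detectable while both regression errors diverge. The optimal test filters the residuals with an unbiased estimate of a function of their covariance operator. The lower bound deforms a Gaussian model with many weak factors while preserving their low-order power sums.

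## 1 INTRODUCTION

How accurately must one adjust for $Z$ before testing whether $X$ and $Y$ are conditionally independent? Most residual-based theory gives the same answer. If both conditional feature means are fitted with error $\varepsilon$, the residual cross-covariance can be biased by $\varepsilon^2$. Its squared norm must then exceed the *product rate* $n^{-1}+\varepsilon^4$.

This requirement is restrictive in high dimensions. An error of variance $\upsilon$ in each coordinate mean can produce a squared distance-feature error of order $\upsilon\sqrt d$. The KREDIT test of Anonymous (2026) makes the difficulty explicit. Its Gaussian calibration uses a diffuse residual spectrum, whereas regression error restricts its examples to $d=o(n)$ or $d=o(n^{1/3})$. Its lower bound contains no nuisance, and nuisance-dependent minimax theory is left open there.

We supply this theory for black-box fits. The main observation is that a diffuse spectrum also exposes regression error. Error concentrated in a few feature directions creates eigenvalues too large to come from the true residuals, so it can be removed. Error spread over many directions causes much less bias than the product rate suggests.

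### 1.1 MAJOR CONTRIBUTIONS

*First, we construct a test that beats the product rate.* It has finite-sample size and power guarantees under moment conditions and needs no smoothness in $Z$. For $d\le n$, it detects shrinking signals whenever $\varepsilon^2=o(\sqrt d)$, whereas the product rate requires $\varepsilon=o(1)$.

*Second, we prove a matching lower bound.* It identifies separate limits due to sampling, identification, and undetectable weak factors. The last contains a squared logarithm, which our test attains.

*Third, we address computation and cancellation.* A polynomial-time version is optimal for $d\le n$ and within a squared logarithm otherwise. The same minimax rate holds for a conditioning-weighted target that vanishes exactly under conditional independence.

### 1.2 RELATED WORKS

Product-type error bounds underlie the generalised covariance measure and its Hilbert-space and kernel versions (Shah & Peters, 2020; Lundborg et al., 2022; Pogodin et al., 2025; Bergen et al., 2026). He et al. (2025) trace false rejections by the kernel test of Zhang et al. (2011) to errors in conditional mean embeddings. Without conditioning, high-dimensional calibration and optimality are studied by Gao et al. (2021) and Han & Shen (2024).

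We adopt the structure-agnostic formulation of Balakrishnan et al. (2023), who prove that the product rate is optimal for estimating a scalar expected conditional covariance. Scalar improvements use additional information, such as properties of the treatment noise (Jin et al., 2025) or access to the learner's function class (Gu et al., 2026). To our knowledge, neither an improvement from response dimension nor its minimax limit was previously known.

Several of our tools have precedents. Ćevid et al. (2020) shrink large singular values to reduce confounding in regression. Li et al. (2014) and Kong & Valiant (2017) estimate spectral moments without bias using cycles, and our triangular formula is related to the latter's increasing cycles. Their bounds grow as $j^{O(j)}$ at degree $j$; we need $C^j$, together with tolerance of large eigenvalues. Recht & Ré (2012) study matrix products averaged over orderings. Pairing polynomial approximation with moment matching is classical (Lepski et al., 1999; Cai & Low, 2011) and is applied to Schatten norms by Thépaut & Verzelen (2021). Hiding a confounder in fine cells of $Z$ follows Shah & Peters (2020).

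Table 1: Comparison on the scale of a squared residual covariance.

| Literature | Dimension | Nuisance term | Lower bound with nuisance |
|---|---|---|---|
| Balakrishnan et al. (2023), estimation | Scalar | $\varepsilon^4$ | Matching |
| KREDIT (Anonymous, 2026) | Growing | $\varepsilon^4$ in the worst case | None |
| This paper | Arbitrary | $\min\{\varepsilon^4,\ \varepsilon^2d^{-1/2}+\varepsilon^2n^{-1/2}\log^{-2}(e+\varepsilon^2\sqrt n)\}$ | Matching |

Section 2 defines the problem and the test. Section 3 states the results, and Section 4 discusses their scope. Appendices A–C contain all proofs.

## 2 PROBLEM FORMULATION AND THE FILTERED TEST

### 2.1 Population target and regression error

We observe $n$ independent copies of $(X,Y,Z)\in\mathbb R^d\times\mathbb R^d\times[0,1]^{d_Z}$, with finite first moments. Let $u$ be uniform on the unit sphere and $c_d=1/\mathbb E|u_1|\asymp\sqrt d$. Define

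$$\phi(x)(u,s)=\sqrt{c_d}\,\big(\mathbf 1\{u^\top x\le s\}-\mathbf 1\{0\le s\}\big)\in L^2(\mathbb S^{d-1}\times\mathbb R).\tag{1}$$

Since $\|\phi(x)-\phi(x')\|^2=\|x-x'\|$ and $\phi(0)=0$, this is a feature map for the distance-induced kernel. Put $m_X(Z)=\mathbb E[\phi(X)\mid Z]$ and $r_X=\phi(X)-m_X(Z)$, and likewise for $Y$. The KREDIT target is

$$\theta=4\|D\|_{\rm HS}^2,\qquad D=\mathbb E[r_X\otimes r_Y],$$

where HS denotes the Hilbert–Schmidt norm.

We are given fixed fits $\widehat m_X,\widehat m_Y$, obtained for example from an independent training sample. Their errors and fitted residuals are

$$\delta_X=m_X(Z)-\widehat m_X(Z),\qquad \xi_X=\phi(X)-\widehat m_X(Z)=r_X+\delta_X.$$

Statements without a subscript apply to both $X$ and $Y$. Fix $\alpha\in(0,1/4]$ and a constant $K$ exceeding a sufficiently large absolute constant.

**Assumption 1** (Diffuse residuals). Almost surely, for every $v$,

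$$\mathbb E[\langle r,v\rangle^4\mid Z]\le K^2d^{-1}\|v\|^4,\qquad \mathbb E[\|r\|^8\mid Z]\le K^4d^2.$$

**Assumption 2** (Black-box accuracy). For given $\omega\in[0,1/4]$ and $\varepsilon^2\le n^{1/2-\omega}$,

$$\mathbb E\|\delta\|^2\le\varepsilon^2,\qquad \|\delta\|^2\le\bar\varepsilon^2:=Kn^{1/2-\omega}\quad\text{almost surely}.$$

Lemma 1 derives Assumption 1 from a conditional Poincaré inequality and an inverse-distance moment. It covers well-conditioned Gaussian conditional laws with arbitrary dependence on $Z$.

Let $\mathcal P$ contain all laws satisfying these assumptions for the given fits. The *minimax radius* $\theta^*$ is the infimum of the numbers $t$ with the following property. For every pair of fits, some test has size at most $\alpha$ over the conditionally independent laws in $\mathcal P$, and power at least $1-\alpha$ over the laws in $\mathcal P$ with $\theta\ge t$.

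### 2.2 Algorithm and inferential statistic

For an integer $L\ge1$ and a constant $A\ge4$, set

$$\sigma=K/\sqrt d,\qquad \mu=A(\sigma+L^{-2}n^{-1/2}),\qquad \lambda=L^2\mu,\qquad b=\min\{\varepsilon^4,\varepsilon^2\mu\}.$$

We aim to suppress the eigenvalues of $S=\mathbb E[\xi\otimes\xi]$ above $\mu$. With $\mathcal T_L$ the Chebyshev polynomial, define

$$p(y)=y\,\frac{1-\mathcal T_L(2y-1)}{2L^2(1-y)}=\sum_{\ell=1}^Lp_\ell y^\ell,\qquad g(s)=p(e^{-s/\lambda}).$$

Appendix A verifies that, for $s\ge0$,

$$0\le g(s)\le1,\qquad sg(s)\le\mu,\qquad 1-g(s)\le s/\mu,\qquad \sum_\ell|p_\ell|\le C^L.\tag{2}$$

Although $S$ cannot be estimated accurately when $d\gg n$, the operator $g(S)$ has a useful unbiased estimator. Let $m=\lfloor n/6\rfloor$ and take $N\sim\operatorname{Poisson}(m)$ fitted residuals. Define

$$G_T=\frac1{N!}\sum_{\pi}\prod_{i=1}^N\Big(I-\frac Tm\,\xi_{\pi(i)}\otimes\xi_{\pi(i)}\Big),\qquad G=\sum_{\ell=1}^Lp_\ell G_{\ell/\lambda},\tag{3}$$

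where $\pi$ ranges over all orderings. These operators are self-adjoint, and $\mathbb EG_T=e^{-TS}$. Two further folds, the second marked by primes, give the statistic

$$\widehat F=\frac1{m^2}\sum_{i,j=1}^m\langle\xi_{X,i},G_X\xi'_{X,j}\rangle\,\langle\xi_{Y,i},G_Y\xi'_{Y,j}\rangle.\tag{4}$$

**Algorithm 1** Filtered residual distance test

**Require:** The sample, the fits, $\varepsilon$, $K$, $L$, and constants $A,C_1,n_0$.

1. Form two evaluation folds of size $m$ and two pools of size $2m$.
2. Take an independent Poisson$(m)$ number of observations from each pool. Do not reject if a pool is too small.
3. If $\varepsilon^2\le\mu$, set $G_X=G_Y=I$. Otherwise compute $G_X$ from one Poisson sample and $G_Y$ from the other.
4. Reject if $\widehat F>C_1(n^{-1}+b)$, $b\le1$, and $n\ge n_0$.

Only residual inner products are needed. For one ordering, let $\mathbf K_<$ be the strictly lower triangular part of the Gram matrix, $\mathbf k_v=(\langle\xi_i,v\rangle)_i$, and $\eta=T/m$. Forward substitution gives

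$$\langle v,(I-\eta\xi_N\otimes\xi_N)\cdots(I-\eta\xi_1\otimes\xi_1)w\rangle=\langle v,w\rangle-\eta\,\mathbf k_v^\top(I+\eta\mathbf K_<)^{-1}\mathbf k_w.\tag{5}$$

## 3 THEORY

Unless stated otherwise, constants depend only on $K$ and $\alpha$. Write

$$L_*=\log(e+\varepsilon^2\sqrt n),\qquad \psi(L)=\frac1n+\min\Big\{\varepsilon^4,\ \frac{\varepsilon^2}{\sqrt d}+\frac{\varepsilon^2}{L^2\sqrt n}\Big\}.$$

### 3.1 Finite-sample size and power

**Theorem 1** (Filtered testing). *There are constants $c_1,A,C_1,n_0,C$ such that Algorithm 1, with $L=1+\lfloor c_1\omega L_*\rfloor$, has the following properties for every law in $\mathcal P$. It rejects with probability at most $\alpha$ if $\theta=0$, and with probability at least $1-\alpha$ if $\theta\ge C\psi(L)$.*

Filtering is essential. If both errors equal $\varepsilon s(Z)v$, with $s(Z)\in\{\pm1\}$ and $\|v\|=1$, the unfiltered plug-in target equals $4\varepsilon^4$ under the null. The filter replaces one factor $\varepsilon^2$ by $\mu$. Estimating it multiplies the sampling error by $e^{CL}$, which explains the logarithmic degree.

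**Proposition 1** (Polynomial-time version). *For $\omega=0$, so that $L=1$, Theorem 1 remains true when the average in (3) uses $n^2$ independent random orderings and their reversals. By (5), this test runs in polynomial time given the residual Gram matrices.*

### 3.2 A nuisance-dependent minimax lower bound

**Theorem 2** (Lower bound). *For all $n,d$ and all $\varepsilon,\omega$ allowed in Assumption 2,*

$$\theta^*\ge c\min\{1,\psi(L_*)\}.$$

*The bound holds already for constant fits, uniform $Z$, and conditionally Gaussian $(X,Y)$.*

The difficult case is $d\gg n$. There, many weak confounding factors are adjusted to conceal a diffuse conditional signal. Their number can grow polynomially, so we compare the two mixtures along a path instead of through a common reference law.

### 3.3 The minimax rate

**Theorem 3** (Exact rate). *If $d\le n$, or if $\omega>0$, then*

$$\boxed{\ \theta^*\asymp\min\left\{1,\ \frac1n+\min\Big(\varepsilon^4,\ \frac{\varepsilon^2}{\sqrt d}+\frac{\varepsilon^2}{\sqrt n\,\log^2(e+\varepsilon^2\sqrt n)}\Big)\right\}.\ }$$

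*For $d>n$, the upper constant also depends on $\omega$. In the remaining case, $d>n$ and $\omega=0$, the formula holds up to a factor $CL_*^2$.*

Table 2: Regimes of Theorem 3, within Assumption 2.

| Dimension | Squared regression error | Minimax radius |
|---|---|---|
| Any | $\varepsilon^2\le n^{-1/2}$ | $1/n$ |
| $d\le n$ | $n^{-1/2}\le\varepsilon^2\le d^{-1/2}$ | $\varepsilon^4$ |
| $d\le n$ | $d^{-1/2}\le\varepsilon^2\le d^{1/2}$ | $\varepsilon^2/\sqrt d$ |
| $d\ge nL_*^4$, $\omega>0$ | $\varepsilon^2\ge n^{-1/2}$ | $\varepsilon^2/(\sqrt nL_*^2)$ |

For $d\le n$ and $n\to\infty$, the radius tends to zero if and only if $\varepsilon^2=o(\sqrt d)$. As an example, take a Gaussian location model with known noise law, $d=n$, and coordinatewise squared mean error at most $n^{-1/2}$. Lemma 5 gives $\varepsilon=O(1)$. The product rate then guarantees no shrinking signal, whereas the filtered test detects signals of order $n^{-1/2}$.

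The target $\theta$ can vanish by cancellation over $Z$. For a positive definite kernel $k_Z$, consider instead the weighted target (Zhang et al., 2011; He et al., 2025)

$$\theta_Z=4\,\mathbb E\big[k_Z(Z,Z')\langle D(Z),D(Z')\rangle_{\rm HS}\big],\qquad D(z)=\mathbb E[r_X\otimes r_Y\mid Z=z].$$

**Corollary 1** (Conditioning-weighted target). *If $0<c_Z\le k_Z\le1$, Theorem 3 holds with $\theta_Z$ in place of $\theta$, with a lower constant that also depends on $c_Z$.*

This includes a fixed Gaussian kernel on the cube, for which $\theta_Z=0$ is equivalent to conditional independence.

## 4 CONCLUSIONS

For diffuse residual features, the product rate is optimal only while $\varepsilon^2\lesssim\min(n,d)^{-1/2}$. Beyond this point, Theorem 3 gives a smaller cost, and valid testing with nontrivial power no longer requires consistent feature-mean estimates.

The test requires bounds on $\varepsilon$ and $K$, and its critical value is conservative. We have not evaluated it numerically. Three questions remain open: attaining the logarithmic gain in polynomial time, closing the logarithmic gap at $\omega=0$, and finding sharp rates for very unequal dimensions or error budgets.

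## A CONVENTIONS AND VERIFICATION OF ASSUMPTIONS

Constants $c,C$ may change between lines. They do not depend on $A$ until $A$ is fixed at the end of Appendix B.1. The symbol $\Lambda$ denotes a factor $e^{CL}$, with the same convention. Put

$$\vartheta=\theta/4,\qquad k=\varepsilon^2\sqrt n\le n,\qquad \kappa=n^{-\omega}/A.$$

Let $\|\zeta\|_{2|Z}$ be the essential supremum of $\mathbb E[\zeta^2\mid Z]^{1/2}$.

Write $R=\mathbb E[r\otimes r]$ and $B=\mathbb E[\delta\otimes\delta]$. For positive semidefinite $M$, the assumptions and Minkowski's inequality give

$$S=R+B,\quad R\preceq\sigma I,\quad \operatorname{tr}B\le\varepsilon^2,\quad \|D\|_{\rm op}\le\sigma,\quad \|\langle r,Mr\rangle\|_{2|Z}\le\sigma\operatorname{tr}M.\tag{A.1}$$

Also, $\vartheta\le\|R_X\|_{\rm HS}\|R_Y\|_{\rm HS}\le K^2$. Define $|w|^2=\sigma\|w\|^2+\langle w,Bw\rangle$. Conditional Cauchy–Schwarz shows that every nonnegative function $\zeta$ of one observation satisfies

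$$\mathbb E[\zeta\langle\xi,w\rangle^2]\le2\|\zeta\|_{2|Z}\,|w|^2.\tag{A.2}$$

Set $Q_0=\min\{(S-\sigma I)_+,\lambda\}$, $Q=\sigma I+Q_0$, and $q(w)=\langle w,Qw\rangle$. Weyl's inequality gives $\operatorname{tr}Q_0\le\varepsilon^2$, and $Q\preceq2\lambda I$. When $b=\varepsilon^2\mu\le1$, it follows that

$$\|q(r)\|_{2|Z}\le C,\qquad \mathbb Eq(\delta)\le2L^2b.\tag{A.3}$$

To verify (2), use $0\le1-\mathcal T_L(2y-1)\le\min\{2,2L^2(1-y)\}$ on $[0,1]$. This gives $0\le p\le1$ and $sg(s)\le s/\{L^2(e^{s/\lambda}-1)\}\le\mu$. Markov's polynomial inequality gives $|p'|\le L^2$, and $p(1)=1$, so $1-g(s)\le s/\mu$. The coefficient bound follows from the Chebyshev recurrence, since division by $1-y$ takes partial sums of coefficients.

**Lemma 1** (Primitive conditions). *Suppose that, given $Z$, the vector $X$ satisfies $\operatorname{Var}f(X)\le C_P\mathbb E\|\nabla f(X)\|^2$ for all smooth $f$. If $d\ge5$, suppose also that $\mathbb E[\|X-X'\|^{-4}\mid Z]\le C_Pd^{-2}$ for a conditionally independent copy $X'$. Then $r_X$ satisfies Assumption 1 with $K$ depending only on $C_P$.*

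*Proof.* Condition on $Z$. Applying the Poincaré inequality to a centered function and its square gives $\|f-\mathbb Ef\|_4\le C\|\nabla f\|_4$. Hence $\mathbb E\|r\|^8\le\mathbb E\|X-X'\|^4\le Cd^2$. This also settles $d\le4$.

For $d\ge5$, density and $\phi(0)=0$ reduce the claim to $v=\sum_ia_i\phi(x_i)$ with $\sum_ia_i=0$. For $t>0$, the smooth kernel $k_t(x,y)=-\frac12(t+\|x-y\|^2)^{1/2}$ is conditionally positive definite, and $\|\nabla_x\nabla_yk_t\|_{\rm op}\le\|x-y\|^{-1}$. Put $f_t=\sum_ia_ik_t(x_i,\cdot)$ and $v_t^2=\sum_{ij}a_ia_jk_t(x_i,x_j)$. For a bounded vector field $h$, kernel Cauchy–Schwarz and Hölder's inequality give

$$(\mathbb E\langle h,\nabla f_t\rangle)^2\le v_t^2\,\mathbb E\frac{\|h(X)\|\|h(X')\|}{\|X-X'\|}\le Cd^{-1/2}v_t^2\|h\|_{4/3}^2.$$

Thus $\|f_t-\mathbb Ef_t\|_4^2\le Cd^{-1/2}v_t^2$. As $t\downarrow0$, we have $v_t\to\|v\|$ and $f_t-\mathbb Ef_t\to\langle v,r\rangle$ uniformly. ∎

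Gaussian laws with covariance between $I$ and $4I$ satisfy the lemma with an absolute constant, because $\mathbb E(\chi_d^2)^{-2}=\{(d-2)(d-4)\}^{-1}$.

## B PROOFS OF THE MAIN RESULTS

Lemmas 2–4 are stated where needed and proved in Appendix C.

### B.1 Proof of Theorem 1

**Lemma 2** (Filter estimates). *Let $L\le1+\omega L_*$, let $A$ be sufficiently large, and put $\widetilde G=G-g(S)$. Then $\mathbb E\widetilde G=0$ and, for all $v,w$,*

$$\mathbb E|Gw|^2\le\Lambda q(w),\tag{B.1}$$

$$\mathbb E\|B^{1/2}\widetilde Gw\|^2\le\Lambda\kappa\,q(w),\qquad \mathbb E\langle v,\widetilde Gw\rangle^2\le\Lambda\kappa\lambda^{-1}\|v\|^2q(w).\tag{B.2}$$

If $b>1$ or $n<n_0$, the test never rejects, and the alternative is empty for a sufficiently large final constant. We exclude these cases. We also analyze uncapped Poisson samples, which changes probabilities by at most $\alpha/2$ for large $n_0$.

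Put $\rho=n^{-1}+b$, $g_X=g(S_X)$ and $g_Y=g(S_Y)$. When $\varepsilon^2\le\mu$, take $g\equiv1$.

**Step 1: the ideal filter.** Let $\widehat F_0$ be (4) with $g_X,g_Y$ in place of $G_X,G_Y$. Its mean is

$$F=\|g_X^{1/2}(D+B_{XY})g_Y^{1/2}\|_{\rm HS}^2,\qquad B_{XY}=\mathbb E[\delta_X\otimes\delta_Y].$$

On each side, $g^{1/2}Bg^{1/2}$ has trace at most $\varepsilon^2$ and norm at most $\min(\varepsilon^2,\mu)$. Hence $\mathbb E\langle\delta,g\delta'\rangle^2\le b$, and Cauchy–Schwarz gives $\|g_X^{1/2}B_{XY}g_Y^{1/2}\|_{\rm HS}^2\le b$.

In the filtered case, (2) and (A.1) show that

$$\|g_X^{1/2}Dg_Y^{1/2}\|_{\rm HS}^2\ge\vartheta-\frac{\operatorname{tr}(S_XDD^*)+\operatorname{tr}(S_YD^*D)}\mu\ge\vartheta-\frac{2(\sigma\vartheta+\sigma^2\varepsilon^2)}\mu\ge\frac\vartheta2-b.$$

In both cases, therefore,

$$F\le2\vartheta+2b,\qquad F\ge\vartheta/4\ \text{ whenever }\vartheta\ge Cb.\tag{B.3}$$

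The statistic $\widehat F_0$ is the inner product of two independent sample means of $t=g_X^{1/2}\xi_X\otimes g_Y^{1/2}\xi_Y$. With $h^2=\mathbb E\langle t,t'\rangle^2$, its variance is at most $2Fh/m+h^2/m^2$. Moreover,

$$h^2\le\max_{X,Y}\mathbb E\langle\xi,g\xi'\rangle^4\le C(1+\sigma^2\bar\varepsilon^2\varepsilon^2+\bar\varepsilon^4b)\le C(1+nb).$$

The last step uses $\sigma\varepsilon^2\le b$ in the filtered case and $\sqrt n\varepsilon^2\le1+nb$ otherwise. Consequently,

$$\mathbb E|\widehat F_0-F|\le C(\rho+\sqrt{\rho\vartheta}).\tag{B.4}$$

**Step 2: centered evaluation terms.** Steps 2 and 3 concern only the filtered case. Define

$$\mathcal F(M,M')=\langle G_XMG_Y,M'\rangle_{\rm HS},$$

and define $\mathcal F_0$ in the same way using $g_X,g_Y$. The average of $\xi_X\otimes\xi_Y$ over an evaluation fold equals $D+\widehat B+E$. Here $\widehat B$ averages $\delta_X\otimes\delta_Y$, and $E$ averages the centered variable

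$$(r_X\otimes r_Y-D)+r_X\otimes\delta_Y+\delta_X\otimes r_Y.$$

Assumption 1 and $\sigma\varepsilon^2\le1$ give

$$\mathbb E\langle E,M\rangle^2\le\frac Cn\|M\|_{\rm HS}^2,\qquad \mathbb E\langle E,v\otimes w\rangle^2\le\frac Cn|v|^2|w|^2.\tag{B.5}$$

For the first bound, we used $\mathbb E\|r_X\|^2\|Mr_Y\|^2\le K\sqrt d\,\sigma\|M\|_{\rm HS}^2$. The second follows by conditioning on $Z$.

The two filters and two folds are independent. Expand $E'$ into its independent centered summands and apply (B.5), (B.1), and (A.3). This gives

$$\mathbb E\mathcal F(E,E')^2\le\frac\Lambda{n^2}\,\mathbb E[q(r_X)q(r_Y)+q(r_X)q(\delta_Y)+q(\delta_X)q(r_Y)]\le\frac\Lambda{n^2}.$$

Similarly,

$$\mathbb E|\mathcal F(\widehat B,E')|\le Cn^{-1/2}\,\mathbb E\big[|G_X\delta_X|\,|G_Y\delta_Y|\big]\le\Lambda b/\sqrt n.$$

Finally, (B.1) implies $\sigma\mathbb EG^2\preceq\Lambda Q$, so

$$\mathbb E\mathcal F(D,E')^2\le\frac\Lambda{n\sigma^2}\operatorname{tr}(Q_XDQ_YD^*)\le\frac\Lambda n(\vartheta+2\sigma\varepsilon^2+\lambda\varepsilon^2)\le\frac{\Lambda(\vartheta+b)}n.$$

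These bounds also hold for $\mathcal F_0$, because $g(S)$ satisfies (B.1) by Jensen's inequality.

**Step 3: the remaining filter error.** The form $\mathcal F-\mathcal F_0$ is the sum of the forms with filters $(\widetilde G_X,G_Y)$ and $(g_X,\widetilde G_Y)$. We bound the first on arguments $D$ and $\widehat B$. The second is handled identically after exchanging sides.

A singular value decomposition and (B.2) give $\mathbb E|\operatorname{tr}(\widetilde GM)|\le\Lambda\sqrt\kappa\|M\|_1$, where $\|\cdot\|_1$ is the trace norm. Since $\mathbb E\|G_YD^*\|_{\rm HS}^2\le\Lambda(\vartheta+b)$,

$$\mathbb E|\operatorname{tr}(\widetilde G_XDG_YD^*)|\le\Lambda\sqrt\kappa\,(\vartheta+b).$$

For the mixed terms, (B.1), (B.2), and $\|D\|_{\rm op}\le\sigma$ give

$$\mathbb E|\langle\widetilde G_X\delta_X,DG_Y\delta_Y\rangle|\le\Lambda\sqrt{\kappa\sigma/\lambda}\ \mathbb E\sqrt{q(\delta_X)q(\delta_Y)}\le\Lambda\sqrt\kappa\,b.$$

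For the last term, Cauchy–Schwarz gives

$$\mathbb E|\langle\delta'_X,\widetilde G_X\delta_X\rangle\langle\delta'_Y,G_Y\delta_Y\rangle|\le\big(\mathbb E\|B_X^{1/2}\widetilde G_X\delta_X\|^2\ \mathbb E|G_Y\delta_Y|^2\big)^{1/2}\le\Lambda\sqrt\kappa\,b.$$

Combining Steps 2 and 3, for some $C_0\ge1$,

$$\mathbb E|\widehat F-\widehat F_0|\le e^{C_0L}\Big\{\frac1n+\sqrt{\frac{\vartheta+b}n}+\sqrt\kappa\,(\vartheta+b)\Big\}.\tag{B.6}$$

**Step 4: choice of constants.** Take $c_1=1/(2C_0)$, so that $e^{C_0L}\le C(e+k)^{\omega/2}$. Since $k\le n$, we obtain $e^{C_0L}\sqrt\kappa\le CA^{-1/2}$. Also,

$$e^{2C_0L}\le C(e+k)^{1/4}\le C\{1+\min(k^2,k/L^2)\}\le Cn\rho.$$

Equations (B.4) and (B.6) now yield

$$\mathbb E|\widehat F-F|\le C(\rho+\sqrt{\rho\vartheta}+A^{-1/2}\vartheta).$$

If $\vartheta=0$, Markov's inequality gives $\Pr(\widehat F>C_1\rho)\le\alpha/2$ for large $C_1$. Next choose $A$ large, and suppose $\vartheta/\rho$ exceeds a sufficiently large constant. By (B.3) and Markov's inequality, $\widehat F\ge\vartheta/8>C_1\rho$ with probability at least $1-\alpha/2$. For this fixed $A$, we have $\rho\asymp\psi(L)$. ∎

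### B.2 Proof of Theorem 2

Let $\mathfrak m(a,\Sigma)$ be the mean of $\phi$ under $N(a,\Sigma)$. Take both fits equal to $\mathfrak m(0,2I)$, and take $Z$ uniform. It suffices to find null and alternative mixtures within total variation distance $1/4$, since the two error probabilities then sum to at least $3/4>2\alpha$.

Consider $2d\times2d$ covariance matrices $\Omega$ and $\Sigma$, representing confounding and conditional noise. Let $\Sigma_X,\Sigma_Y,\Gamma$ be the diagonal and cross blocks of $\Sigma$. Call $(\Omega,\Sigma)$ *admissible* if $I\preceq\Sigma_X,\Sigma_Y\preceq4I$ and, for both $\Delta=\Sigma_X-2I$ and $\Delta=\Sigma_Y-2I$,

$$\operatorname{tr}\Omega\le c_2\min(\varepsilon^2\sqrt d,d),\qquad \|\Omega\|_{\rm op}\le c_2\sqrt d,\qquad \|\Delta\|_{\rm HS}^2+(\operatorname{tr}\Delta)^2\le c_2\varepsilon^2d^{3/2}.$$

Here $c_2$ is a sufficiently small absolute constant.

**Lemma 3** (Hiding the confounder). *For an admissible pair, the law of $n$ observations from $N(0,\Omega+\Sigma)$, with independent uniform $Z$, is within total variation distance $1/50$ of a mixture of laws $P^{\otimes n}$ with $P\in\mathcal P$. Every component has $\theta\ge c\|\Gamma\|_{\rm HS}^2/d$ and is conditionally independent if $\Gamma=0$.*

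**Lemma 4** (Moving the factors). *Let $d\ge n$. Draw independent $w_a\sim N(0,I_{2d})$, and then $n$ observations from*

$$N\Big(0,\ v(s)I+\sum_a\tau_a(s)w_aw_a^\top\Big).$$

*Let $\mathbb P_s$ be their mixture law. Suppose that $v\ge1$ and the finitely many $\tau_a\ge0$ are continuously differentiable, and that $v+\sum_a\tau_a$ is constant. With $J=C\sqrt{nd}$,*

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\int_0^1\Big\{\sum_{j=1}^{n-1}J^{j+1}\Big|\sum_a\tau_a^j\dot\tau_a\Big|+nJ^{n+1}\sum_a\tau_a^n|\dot\tau_a|\Big\}\,ds.$$

**Step 1: sampling.** Take $\Omega=0$ and $\Sigma_X=\Sigma_Y=2I$. Compare $\Gamma=0$ with $\Gamma=2\sqrt z\,O$, where $z=c/n$ and $O$ is a uniform permutation matrix. Both pairs are admissible. The second moment of the mixture likelihood ratio is

$$\mathbb E\det(I-zO)^{-n}=\mathbb E\prod_\ell(1-z^\ell)^{-nN_\ell},$$

where $N_\ell$ counts cycles of length $\ell$. The joint factorial moments of these counts are at most those of independent Poisson$(1/\ell)$ variables. The display is therefore at most

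$$\exp\Big\{\sum_\ell\frac{(1-z^\ell)^{-n}-1}\ell\Big\}\le e^{Cc}.$$

For small $c$, Lemma 3 proves $\theta^*\gtrsim1/n$.

**Step 2: identification.** Suppose $\varepsilon>0$. Put $x=\min(\varepsilon^2\sqrt d,d)$, $j=\lceil x\rceil$, and $t=cx/j$. For a rank-$j$ projection $\Pi$, let

$$H=t\begin{pmatrix}\Pi&\Pi\\ \Pi&\Pi\end{pmatrix}.$$

The pairs $(H,2I)$ and $(0,2I+H)$ are admissible for small $c$ and have the same sum. Thus

$$\theta^*\gtrsim t^2j/d\gtrsim\min\{1,\varepsilon^4,\varepsilon^2/\sqrt d\}.$$

In the rest of this proof, set $L=\lceil\log k\rceil$. Steps 1 and 2 prove the theorem if $k$ is bounded or $d<nL^4$. We may therefore assume that $k$ exceeds a large constant and $d\ge nL^4$. It remains to prove $\theta^*\gtrsim k/(nL^2)$.

**Step 3: interpolation nodes.** Consider nodes $x_\ell=y_\ell^2$, for $1\le\ell\le L$, in the box

$$|y_\ell-(\ell-\tfrac12)|\le\tfrac18\ell^{-1/2}.\tag{B.7}$$

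We claim that their Lagrange polynomials satisfy

$$|\mathcal L_\ell(x)|\le\prod_{i\ne\ell}|1-y_\ell^2/y_i^2|^{-1}\le C/\ell,\qquad 0\le x\le x_1.\tag{B.8}$$

The first inequality is immediate. At the center of the box, extending the product to all $i\ge1$ increases it. The product formula for $\cos\pi y$ evaluates the extension as $2/(\pi y_\ell)$.

Within the box, the logarithm of the product has derivative at most $C\log(2\ell)$ in absolute value with respect to $y_\ell$. With respect to another $y_i$, the bound is $C(i^{-1}+|i-\ell|^{-1})$. Multiplying by the widths in (B.7) and summing gives a bounded change. This proves (B.8).

**Step 4: a moment-preserving path.** Give node $\ell$ the multiplicity $M_\ell=\lceil C_3kL^2\ell^{-7/2}\rceil$. Add a signal node

$$x_0(s)=sL\sqrt{k/d}\le1/L,\qquad M_0=d.$$

For large $k$, it lies below every possible $x_1$ in (B.7). Starting from the center of the box, solve

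$$M_\ell x_\ell\dot x_\ell=-skL^2\,\mathcal L_\ell(x_0(s)),\qquad 1\le\ell\le L,$$

where $\mathcal L_\ell$ uses the current nodes. Inside the box, (B.8) gives $|\dot y_\ell|\le C\ell^{-1/2}/C_3$. For a large absolute $C_3$, the solution therefore exists and stays in the box on $[0,1]$.

Since $M_0x_0\dot x_0=skL^2$, Lagrange interpolation of $x^{j-1}$ gives

$$\sum_{\ell=0}^LM_\ell x_\ell^j\dot x_\ell=0,\qquad 1\le j\le L.\tag{B.9}$$

Apply Lemma 4 with $M_\ell$ factors of strength $\tau_\ell=c_0x_\ell/(L^2\sqrt{nd})$, where $c_0$ is small. Set $v(0)=2$ and keep $v+\sum_\ell M_\ell\tau_\ell$ constant. We have

$$\tau_\ell\le\frac{c_0}{\sqrt{nd}},\qquad \sum_{\ell\ge1}M_\ell\tau_\ell\le\frac{Cc_0\varepsilon^2}{\sqrt d},\qquad t:=d\tau_0(1)=\frac{c_0}L\sqrt{\frac kn}.\tag{B.10}$$

The middle bound uses $\sum_{\ell\ge1}M_\ell x_\ell\le C(kL^2+L^3)\le CkL^2$. In particular, $v\ge1$.

By (B.8), $\sum_{\ell\ge0}M_\ell\tau_\ell|\dot\tau_\ell|\le Cc_0^2k/(nd)$. The first $L$ terms in Lemma 4 vanish by (B.9). For sufficiently small $c_0$,

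$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le Ck\Big\{\sum_{j>L}(Cc_0)^{j+1}+n(Cc_0)^{n+1}\Big\}\le Ck(e^{-2L}+ne^{-2n})\le C/k.$$

**Step 5: the endpoints.** At each endpoint, assign the factors with $\ell\ge1$ to $\Omega$, and the remaining covariance to $\Sigma$. There are at most $Cd$ such factors. The standard operator-norm bound for Gaussian matrices and (B.10) give

$$\mathbb E\operatorname{tr}\Omega\le Cc_0\varepsilon^2\sqrt d\le Cc_0d,\qquad \mathbb E\|\Omega\|_{\rm op}\le Cc_0\sqrt{d/n}.$$

At $s=0$, we have $\Sigma=2I$, so the model is null. At $s=1$, there are independent $d\times d$ standard Gaussian matrices $U,V$ such that

$$\Sigma_X-2I=t(UU^\top/d-I)+hI,\qquad \Gamma=tUV^\top/d,\qquad |h|\le Cc_0\varepsilon^2/\sqrt d,$$

and similarly for $\Sigma_Y$. Therefore $\mathbb E\|\Delta\|_{\rm op}\le Cc_0$ and

$$\mathbb E\{\|\Delta\|_{\rm HS}^2+(\operatorname{tr}\Delta)^2\}\le C(t^2d+h^2d^2)\le Cc_0^2\varepsilon^2d^{3/2}.$$

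For small $c_0$, each endpoint is admissible with probability at least $0.99$. Since $d\ge k$ is large, Chebyshev's inequality gives $\|UV^\top\|_{\rm HS}^2\ge d^3/2$ with probability at least $0.99$.

Condition the priors on these events and apply Lemma 3. The resulting mixtures are within total variation distance $1/4$, and every alternative has $\theta\ge ct^2\asymp k/(nL^2)$. ∎

### B.3 Proofs of Theorem 3 and Corollary 1

Combine Theorems 1 and 2 with $\theta\le4K^2$. If $\omega>0$, the degree in Theorem 1 is at least $c_1\omega L_*$. If $d\le n$, then $\psi(1)\le2\psi(L_*)$. In all cases, $\psi(1)\le L_*^2\psi(L_*)$. This proves Theorem 3.

For the corollary, let $\varphi_Z$ be a feature map of $k_Z$, and replace $\xi_Y$ by $\xi_Y\otimes\varphi_Z(Z)$. Both assumptions are preserved. The proof of Theorem 1 uses no other property of the features, so the upper bound follows.

For the lower bound, the proof of Lemma 5 below shows that all $D(z)$ in a given alternative have the same pointwise sign in representation (1). Hence $\langle D(z),D(z')\rangle\ge0$ and $\theta_Z\ge c_Z\theta$. ∎

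## C REMAINING THEORETICAL DETAILS

### C.1 Proof of Lemma 2

By (2) and Minkowski's inequality, it suffices to treat $G_T$ for $1/\lambda\le T\le L/\lambda$. In this range,

$$\sigma T\le1,\qquad T\le L\sqrt n/A\le C\bar\varepsilon^6,\qquad T\bar\varepsilon^2/m\le CL\kappa\le C/A.\tag{C.1}$$

**Chaos expansion.** Give each Poisson observation an independent uniform time in $[0,T]$. Then $G_T$ is the time-ordered product averaged over the times. The product over an interval of length $t$ has expectation $e^{-tS}$, and disjoint intervals are independent. Also, $\|G_T\|_{\rm op}\le\prod_i(1+T\|\xi_i\|^2/m)$ is square integrable.

We use Theorem 1.1 of Last & Penrose (2011). For a square-integrable functional $f$ of a Poisson process with intensity $\nu$,

$$\operatorname{Var}f=\sum_{j\ge1}\frac1{j!}\int(\mathbb E\,\partial_{u_1}\cdots\partial_{u_j}f)^2\,d\nu^{\otimes j},$$

where $\partial_uf$ is the change caused by adding $u$.

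Fix $w$. For independent residuals indexed by a finite set $\mathcal J$, define

$$V_\varnothing(t)=e^{-tS}w,\qquad V_{\mathcal J}(t)=\sum_{a\in\mathcal J}\int_0^te^{-(t-s)S}\xi_a\,\gamma_a(s)\,ds,\qquad \gamma_a(s)=\langle\xi_a,V_{\mathcal J\setminus\{a\}}(s)\rangle.$$

Each difference inserts a factor $-(T/m)\xi\otimes\xi$ at a uniform time. The expected $j$th difference of $G_Tw$ is thus $(-m)^{-j}V_{[j]}(T)$, where $[j]=\{1,\dots,j\}$. Applying the variance formula coordinatewise gives, for bounded $M\succeq0$,

$$\mathbb E\|M^{1/2}(G_T-e^{-TS})w\|^2=\sum_{j\ge1}\frac{\mathbb E\|M^{1/2}V_{[j]}(T)\|^2}{j!\,m^j}.\tag{C.2}$$

Put $f_i(t)=\mathbb E|V_{[i]}(t)|^2$. Spectral calculus, $B\preceq S$, and $T\ge1/\lambda$ give

$$f_0(T)\le2q(w),\qquad \int_0^Tf_0\le2Tq(w).$$

**Terms controlled by integration in time.** Let $x$ be a vector-valued function of one observation, and put

$$y(M,x)=\Big\|\int_0^T\|M^{1/2}e^{-tS}x\|^2dt\Big\|_{2|Z}.$$

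Cauchy–Schwarz in the sum and the integral, followed by (A.2), yields

$$\mathbb E\Big\|M^{1/2}\sum_{a=1}^i\int_0^te^{-(t-s)S}x_a\gamma_a(s)\,ds\Big\|^2\le2i^2y(M,x)\int_0^tf_{i-1}.\tag{C.3}$$

Let $r^\circ=r\mathbf 1\{\sigma\|r\|^2\le\bar\varepsilon^4\}$. For unit $v$, we have

$$\begin{aligned}
y(B,\xi)&\le\bar\varepsilon^2+2\sigma T\varepsilon^2\le C\bar\varepsilon^2,\\
y(\lambda v\otimes v,\xi)&\le2\lambda T(\bar\varepsilon^2+\sigma)\le CL\bar\varepsilon^2,\\
y(\sigma I,\xi-r^\circ)&\le2\sigma T\bar\varepsilon^2+CT/\bar\varepsilon^4\le C\bar\varepsilon^2.
\end{aligned}\tag{C.4}$$

The first line uses (A.1) and $\int_0^\infty\|S^{1/2}e^{-tS}\delta\|^2dt\le\|\delta\|^2/2$. The third uses the eighth moment in Assumption 1.

**The nearly orthogonal terms.** Given $Z_a$ and all other observations, $\sigma\|r_a^\circ\|^2$ has $L^2$ norm at most $C$. For $a'\ne a$, the corresponding norm of $\sigma\langle r_a^\circ,r_{a'}^\circ\rangle$ is at most $\sigma^{3/2}\|r_{a'}^\circ\|\le\sigma\bar\varepsilon^2$. Using $2|\gamma_a\gamma_{a'}|\le\gamma_a^2+\gamma_{a'}^2$ and (A.2), we obtain

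$$\sigma\,\mathbb E\Big\|\sum_{a=1}^ir_a^\circ\gamma_a(s)\Big\|^2\le Ci(1+i\sigma\bar\varepsilon^2)f_{i-1}(s).\tag{C.5}$$

The leading factor is $i$ rather than $i^2$. This is the gain from averaging over orderings.

**Recursion.** Fix $j$ and put $\beta=j/T$. Use the contraction $\|e^{-tS}\|_{\rm op}\le1$ and the inequality

$$\Big(\int_0^th\Big)^2\le\beta^{-1}\int_0^te^{\beta(t-s)}h(s)^2ds.$$

For $i\le j$, equations (C.3)–(C.5) and $\sigma T\le1$ then give

$$e^{-\beta t}f_i(t)\le i\,\Upsilon\int_0^te^{-\beta s}f_{i-1}(s)\,ds,\qquad \Upsilon=C(T/j+j\bar\varepsilon^2).$$

By induction, $\int_0^te^{-\beta s}f_i(s)\,ds\le2T(\Upsilon t)^iq(w)$. Therefore

$$f_j(T)\le2je^j(\Upsilon T)^jq(w),\qquad \int_0^Tf_{j-1}\le2Te^j(\Upsilon T)^{j-1}q(w).\tag{C.6}$$

Set $z_j=e^2\Upsilon T/(jm)$. By (C.1), $z_j\le CL^2/j^2+1/4$ for large $A$. Since $\sum_j(CL/j)^{2j}\le e^{2CL}$, it follows that

$$\sum_{j\ge1}j(z_j^j+z_j^{j-1})\le\Lambda.$$

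For $M=\sigma I+B$, the $j$th term of (C.2) is at most $Cjz_j^jq(w)$, using $j!\ge(j/e)^j$. Together with the bound on $f_0(T)$, this proves (B.1).

For $M=B$ or $M=\lambda v\otimes v$, use (C.3), (C.4), and the second bound in (C.6). The $j$th term is then at most

$$C\,\frac{L\bar\varepsilon^2T}m\,jz_j^{j-1}q(w)\le CL^2\kappa\,jz_j^{j-1}q(w).$$

Summation proves (B.2). ∎

### C.2 Proof of Proposition 1

Here $T=1/\lambda$ and $\eta=T/m$. For one random ordering, apply the same variance formula with the times included as marks. Its $j$th term is $\eta^j$ times the integral, over $t_1<\dots<t_j<T$, of the expected squared norm of

$$e^{-(T-t_j)S}(\xi_j\otimes\xi_j)\cdots(\xi_1\otimes\xi_1)e^{-t_1S}w.$$

Let $u_j(t)$ denote this integral with terminal time $t$ and norm $|\cdot|$. Fubini's theorem and (A.2) give

$$\int_0^Tu_j\le2y(\sigma I+B,\xi)\int_0^Tu_{j-1}\le C(T+\bar\varepsilon^2)\int_0^Tu_{j-1}.$$

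For large $A$, we have $C\eta(T+\bar\varepsilon^2)\le1/2$. Hence $\sum_{j\ge0}\eta^j\int_0^Tu_j\le4Tq(w)$.

For each of the three operators $M$ used at the end of Appendix C.1, the conditional $L^2$ norm of $\|M^{1/2}e^{-tS}\xi\|^2$ is at most $C_An$, with $C_A$ depending also on $A$. Apply (A.2) to the last factor of each product. The total variance for one ordering is then at most $C_An\eta Tq(w)\le C_Anq(w)$.

Given the data, a random ordering is unbiased for $G_T$. Averaging it with its reversal makes it self-adjoint without increasing its variance. Averaging $n^2$ such pairs adds variance at most $C_Aq(w)/n\le\kappa q(w)$ for $n\ge n_0$. Lemma 2, and hence Theorem 1, remains valid. ∎

### C.3 Gaussian distance calculations and proof of Lemma 3

**Lemma 5.** *(a) If $I\preceq\Sigma,\Sigma'\preceq4I$ and $\Delta=\Sigma-\Sigma'$, then*

$$\|\mathfrak m(a,\Sigma)-\mathfrak m(a',\Sigma')\|^2\le C\Big\{\frac{\|a-a'\|^2}{\sqrt d}+\frac{\|\Delta\|_{\rm HS}^2+(\operatorname{tr}\Delta)^2}{d^{3/2}}\Big\}.$$

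*(b) Suppose $(X,Y)\mid Z\sim N(a(Z),\Sigma)$, where $\Sigma$ has diagonal blocks between $I$ and $4I$ and cross block $\Gamma$. If $\mathbb E\|a(Z)\|^2\le d/12$, then $\theta\ge c\|\Gamma\|_{\rm HS}^2/d$.*

*Proof.* For variances in $[1,4]$, a univariate normal distribution function is Lipschitz in its mean and variance with respect to the $L^2(\mathbb R)$ distance. By (1), the left side in (a) is at most

$$Cc_d\,\mathbb E_u\{(u^\top(a-a'))^2+(u^\top\Delta u)^2\}.$$

The second and fourth spherical moments give (a).

For (b), the kernel of $D(z)$ is

$$c_d\operatorname{Cov}\big(\mathbf 1\{u^\top X\le s\},\mathbf 1\{u'^\top Y\le s'\}\mid Z=z\big).$$

The derivative of a bivariate normal distribution function with respect to its covariance is its density. The displayed kernel therefore has the sign of $\gamma=u^\top\Gamma u'$, for every $z,s,s'$. Its magnitude is at least $c\,c_d|\gamma|$ when $|s|,|s'|,|u^\top a_X(z)|,|u'^\top a_Y(z)|\le1$.

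By Markov's inequality, the squared probability of the last two conditions is at least $1-2\mathbb E_Z\{(u^\top a_X)^2+(u'^\top a_Y)^2\}$. Also, $\mathbb E_u(u^\top v)^2(u^\top a)^2\le3\|v\|^2\|a\|^2/d^2$. Integrating the squared kernel of $D$ gives

$$\theta\ge c\,c_d^2\,\frac{\|\Gamma\|_{\rm HS}^2}{d^2}\Big(1-\frac{6\,\mathbb E\|a(Z)\|^2}d\Big).$$

This proves (b). ∎

*Proof of Lemma 3.* For $a\sim N(0,\Omega)$, admissibility gives

$$\mathbb E\exp\{\|a\|^2/(4c_2\sqrt d)\}\le e^{\varepsilon^2/2}.$$

Replace $a$ by zero when $\|a\|^2>4c_2\sqrt d\,\{\varepsilon^2+\log(100n)\}$. This happens with probability at most $1/(100n)$.

Partition the cube into equal-volume cells, and assign each cell an independent truncated vector as its value of $a(z)$. Let $(X,Y)\mid Z\sim N(a(Z),\Sigma)$. As the number of cells grows, the observations occupy distinct cells with probability tending to one. By the law of large numbers, $\mathbb E_Z\|a(Z)\|^2\le2\operatorname{tr}\Omega$ also holds with probability tending to one. Condition the prior on the latter event. With sufficiently many cells, the resulting mixture is within total variation distance $1/50$ of the stated Gaussian law.

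Lemma 1 verifies Assumption 1. Lemma 5(a) gives

$$\mathbb E\|\delta\|^2\le Cc_2\varepsilon^2,\qquad \|\delta\|^2\le Cc_2\{\varepsilon^2+\log(100n)\}.$$

Since $\bar\varepsilon^2\ge\max(\varepsilon^2,n^{1/4})$, Assumption 2 holds for small $c_2$. Lemma 5(b) gives the signal bound. If $\Gamma=0$, the Gaussian conditional law factorizes. ∎

### C.4 Proof of Lemma 4

Arrange the sample as an $n\times2d$ matrix. At frequency $\Theta$, with $H=\Theta\Theta^\top$, its characteristic function is

$$\Phi_s(\Theta)=e^{-v\operatorname{tr}H/2}\prod_a\det(I+\tau_aH)^{-1/2}.$$

Differentiate and expand each resolvent in a finite geometric series. The terms linear in $H$ cancel by hypothesis, leaving

$$\dot\Phi_s=-\frac{\Phi_s}2\sum_a\dot\tau_a\Big\{\sum_{j=1}^{n-1}(-\tau_a)^j\operatorname{tr}H^{j+1}+(-\tau_a)^n\operatorname{tr}\big(H^{n+1}(I+\tau_aH)^{-1}\big)\Big\}.\tag{C.7}$$

For independent standard Gaussian vectors $z\in\mathbb R^n$ and $w\in\mathbb R^{2d}$,

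$$\det(I+\tau H)^{-1/2}\operatorname{tr}\big(H^{n+1}(I+\tau H)^{-1}\big)=\mathbb E\big[z^\top H^{n+1}z\ e^{i\sqrt\tau\,z^\top\Theta w}\big].\tag{C.8}$$

Let $f=\sum_{\boldsymbol j}f_{\boldsymbol j}\Theta^{\boldsymbol j}$ be a real homogeneous polynomial of even degree, written in multi-index notation. Then $f(\Theta)e^{-\operatorname{tr}H/2}$ is the Fourier transform of a signed measure. Up to sign, its density relative to the standard Gaussian is the corresponding sum of Hermite polynomials. By orthogonality, its total variation norm is at most

$$\Big(\sum_{\boldsymbol j}\boldsymbol j!\,f_{\boldsymbol j}^2\Big)^{1/2}=(\mathbb E|f(\Xi)|^2)^{1/2},$$

where $\Xi$ has independent standard complex Gaussian entries. Translation and convolution with a probability measure do not increase this norm. Since $v\ge1$, equations (C.7) and (C.8) reduce the lemma to

$$\|\operatorname{tr}(\Xi\Xi^\top)^j\|_{L^2}\le J^j\quad(2\le j\le n),\qquad \big\|\,\|\Xi\Xi^\top\|_{\rm op}^{n+1}\big\|_{L^2}\le J^{n+1}.\tag{C.9}$$

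The factor $n$ in the lemma comes from $\mathbb E\|z\|^2$.

In (C.9), the transpose involves no conjugation. For complex unit vectors $u,u'$, the quantity $u^\top\Xi\Xi^\top u'$ is therefore a sum of $2d$ independent *centered* subexponential variables. Bernstein's inequality and a net of size $e^{Cn}$ give

$$\Pr\big\{\|\Xi\Xi^\top\|_{\rm op}>C(\sqrt{d(n+t)}+n+t)\big\}\le2e^{-t}.$$

Because $d\ge n$, the $L^h$ norm of $\|\Xi\Xi^\top\|_{\rm op}$ is at most $C\sqrt{nd}$ for $h\le4n+4$. This proves the second bound in (C.9).

The trace has mean zero by circular symmetry, and its gradient is $2j(\Xi\Xi^\top)^{j-1}\Xi$. The Gaussian Poincaré inequality gives

$$\mathbb E|\operatorname{tr}(\Xi\Xi^\top)^j|^2\le Cj^2\,\mathbb E\big[\|\Xi\Xi^\top\|_{\rm op}^{2j-2}\|\Xi\|_{\rm HS}^2\big]\le(C\sqrt{nd})^{2j}.$$

This proves the first bound. Integrating (C.7) over $s$ and using uniqueness of Fourier transforms completes the proof. ∎
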